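\documentclass[12pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\begin{center}
{\Large\bf Run size and minimum aberration for conditional models with any number of conditional factors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study two-level conditional models with any number $k$ of conditional factors. Each depends on one of $h$ conditioning factors, which may be shared and are not themselves conditional.
For every such model we determine, up to a factor $k^{o(1)}$, the smallest regular design whose main effects are free of bias from two-factor interactions.
With equal sharing and no other factors, its run size is $k^{1+o(1)}$ if and only if $h=k^{o(1)}$.
We also find the growth exponent of the leading term of the minimum aberration among regular designs with $N\geq k(\log_2k)^3$ runs and at most $(1-\varepsilon)N/4$ unconditional factors.
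When $N$ is a power of two and there are at most $N/2$ factors, more than $N/3$ of them unconditional, all two-factor interaction terms of the minimum aberration are obtained exactly, with nonregular designs included in the comparison.
In particular, for $35$ pairs, $3N/8$ factors and $N=2^r\geq1024$, no design has minimum aberration under both the conditional and the traditional model.
\end{abstract}

\section{Introduction}
In some factorial experiments, such as those with sliding levels, the effect of a factor is of interest separately at each level of a second factor.
\citet{MWC} formulated a conditional model for one such pair and adapted the minimum aberration criterion of \citet{FH} to it.
\citet{Chang} treated two pairs and observed that the resulting 16-run designs also have minimum aberration in the traditional sense.
That paper stops at two pairs, beyond which the effect hierarchy depends on a prior correlation, and it leaves nonregular designs aside.

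This paper allows any number $k$ of conditional factors, and several of them may share a conditioning factor.
Under a traditional model, a foldover design with a linear number of runs removes all the bias that two-factor interactions cause in the main effects.
We ask how many runs this takes under a conditional model, and how much bias must remain with fewer runs.

For regular designs, the first answer depends on how the conditioning factors are shared.
Let $H$ be the binary entropy function.
Suppose that there are $h$ conditioning factors, each serving equally many conditional factors, and no other factors. Then the required run size is
\begin{align}\label{eq:intro}
N=k^{1/H(\alpha)+o(1)},\qquad\text{where }\ \frac{H(1-2\alpha)}{H(\alpha)}=\frac{\log h}{\log k},\quad \frac13\leq\alpha\leq\frac12 .
\end{align}
Theorem \ref{thm:size} gives the formula for arbitrary sharing and any number of further factors.
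Theorem \ref{thm:aberration} answers the second question for regular designs with $N\geq k(\log k)^3$ and at most $(1-\varepsilon)N/4$ unconditional factors.
For $N=2^r$ and at most $N/2$ factors, more than $N/3$ of them unconditional, Theorem \ref{thm:exact} gives an exact answer that covers nonregular designs too.
Theorem \ref{thm:differ} then shows that the agreement observed at 16 runs fails at all large $N=2^r$, even for a bounded number of pairs.

The closest earlier work on the asymptotic questions is in additive combinatorics.
Regular designs for disjoint pairs turn out to correspond to tri-colored sum-free sets.
Their size is bounded by the method of \citet{CLP} and \citet{EG}; see \citet{BCC}.
Matching constructions, based on \citet{CW}, are due to \citet{FK} and \citet{KSS}, and the counting version is due to \citet{FL}.
For disjoint pairs, the exponents in Theorems \ref{thm:size} and \ref{thm:aberration} are translations of those results, and we do not claim them as new.
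Our contribution in those theorems is the solution for every pattern of sharing, obtained by adapting the same tools.
For related work on linear and nonlinear codes of distance four, see \citet{Yek}.

Section \ref{sec:model} sets up the model and Section \ref{sec:criterion} the criterion.
The exact results are in Section \ref{sec:exact}.
Sections \ref{sec:size} and \ref{sec:aberration} treat the run size and the aberration of regular designs, and Section \ref{sec:end} records what remains unsettled.
Throughout, $\log$ has base two.

\section{Parametrization and effect hierarchy}\label{sec:model}
\subsection{Parametrization}
There are $n$ two-level factors: $k$ conditional factors, $h$ conditioning factors and $t$ traditional factors.
The conditional factors fall into \emph{groups} of sizes $g_1\geq\cdots\geq g_h\geq1$.
Effects involving a member of group $j$ are defined at each level of the $j$th conditioning factor.
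We write $\pi(i)$ for the group of conditional factor $i$, and $m=n-k=h+t$ for the number of unconditional factors.
The models of \citet{MWC} and \citet{Chang} have $k=h=1$ and $k=h=2$, respectively.

For a set $W$ of factors, let $\theta(W)$ be the traditional factorial effect.
Let $\Pi(W)$ consist of the conditioning factors of the conditional factors in $W$, and define
\[
\Omega_{sl}=\{W:\ |\Pi(W)|=s,\ |W\setminus\Pi(W)|=l\}.
\]
For $W\in\Omega_{sl}$ disjoint from $\Pi(W)$, the conditional effect at the levels $\epsilon\in\{\pm1\}^{\Pi(W)}$ is
\[
\beta(W\mid\epsilon)=2^{-s/2}\sum_{A\subseteq\Pi(W)}\Big(\prod_{F\in A}\epsilon_F\Big)\theta(W\cup A).
\]
This is an orthogonal transformation of the effects in $\Omega_{sl}$. It reduces to the earlier parametrizations for one or two pairs.

\subsection{Effect hierarchy}
Under the Gaussian prior used in both earlier papers, the $\theta(W)$ are independent with variances proportional to $(1+\rho)^{n-|W|}(1-\rho)^{|W|}$, where $0<\rho<1$.
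Averaging over $A$ shows that the variance of $\beta(W\mid\epsilon)$ is proportional to
\[
V_{sl}=(1+\rho)^{n-l-s}(1-\rho)^l .
\]
Since $V_{22}/V_{03}=1/(1-\rho^2)$, we have
\begin{align}\label{eq:hier}
V_{01}>V_{11}>V_{02}>V_{12}>V_{22}>V_{sl}\qquad\text{whenever }l\geq3 .
\end{align}
Only the ordering of higher-order effects can depend on $\rho$. Our results use (\ref{eq:hier}) alone, so they hold for every $\rho$.

\section{Minimum aberration criterion}\label{sec:criterion}
An $N$-run design assigns a column in $\{\pm1\}^N$ to each factor.
Products of columns are entrywise, and $\langle u,v\rangle=u^Tv/N$.
Let $\mathcal U$ be the set of columns of the $m$ unconditional factors.
Let $a_i$ be the column of conditional factor $i$, and let $b_i\in\mathcal U$ be that of its conditioning factor.
Put $\mathcal C_i=\{a_i,a_ib_i\}$ and $\mathcal C=\bigcup_i\mathcal C_i$.

We consider only designs in which the constant column, the $m$ columns in $\mathcal U$ and the $2k$ columns in $\mathcal C$ are mutually orthogonal, and call them \emph{admissible}.
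For two pairs these are the conditions of Theorem 2 in \citet{Chang}.
In the absence of interactions, their information matrix is a multiple of the identity and has maximum trace, so they are universally optimal \citep{Kiefer}.

Let $\mathbf X_{sl}$ consist of the product columns indexed by $\Omega_{sl}$.
Following \citet{TD} and the two earlier papers, the bias in the unconditional and the conditional main effects is measured by
\[
K_{sl}(\iota)=N^{-2}\tr[\mathbf X_{\iota1}^T\mathbf X_{sl}\mathbf X_{sl}^T\mathbf X_{\iota1}],\qquad \iota=0,1 .
\]
A minimum aberration design minimizes these terms sequentially in the order of the hierarchy.
By (\ref{eq:hier}), the sequence begins with
\[
K_2=\big(K_{02}(0),K_{02}(1),K_{12}(0),K_{12}(1),K_{22}(0),K_{22}(1)\big).
\]
Thus $K_2=0$ means that no two-factor interaction biases any main effect.

Let $\mathbf P$ be the orthogonal projection onto the span $\mathcal V$ of $\mathcal U$. For $i\neq j$, put
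\[
M_{ij}=\sum_{c\in\mathcal C_i}\sum_{c'\in\mathcal C_j}\|\mathbf P(cc')\|^2 .
\]

\begin{lem}\label{lem:K}
For an admissible design,
\begin{align*}
K_{12}(0)&=2K_{02}(1)+\tfrac12\sum_{i<j,\ \pi(i)=\pi(j)}M_{ij},\\
K_{12}(1)&=2\sum_{i<j}M_{ij}+J,\qquad
K_{22}(0)=\sum_{i<j,\ \pi(i)\neq\pi(j)}M_{ij},
\end{align*}
where $J$ and $K_{22}(1)$ are sums of terms $\langle cc',c''\rangle^2$ with $c,c',c''\in\mathcal C$.
\end{lem}
\begin{proof}
The columns of $\mathbf X_{12}$ are of two kinds.
The first kind is $cu$, with $c\in\mathcal C_i$ and $u\in\mathcal U\setminus\{b_i\}$.
For $u'\in\mathcal U$, admissibility gives $\langle cu,u'\rangle=0$ when $u=b_i$ or $u=u'$.
So these columns contribute $2K_{02}(1)$ to $K_{12}(0)$.
For $c'\in\mathcal C_j$, it gives $\langle cu,c'\rangle=0$ when $j=i$ and $u\neq b_i$, and when $j\neq i$ and $u=b_i$.
So they contribute $\sum_{i\neq j}M_{ij}$ to $K_{12}(1)$.

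The second kind is $a_ia_j$ or $a_ia_jb_i$, with $i<j$ in the same group. Each occurs twice among the four products in $M_{ij}$.
These columns give the remaining part of $K_{12}(0)$, and their contribution to $K_{12}(1)$ is $J$.
Finally, $\mathbf X_{22}$ consists of the products $cc'$ from different groups.
\end{proof}

A \emph{regular} design in $N=2^r$ runs assigns a vector $v\in\mathbb F_2^r$ to each factor, whose column is then $((-1)^{\omega\cdot v})_{\omega\in\mathbb F_2^r}$.
The mean of a product of columns is one if their vectors sum to zero, and zero otherwise.
We do not require the vectors to span $\mathbb F_2^r$.
This makes no difference when $r\leq n$. Indeed, replacing a vector that depends on the others by one outside their span only removes defining words.

\section{Designs with many factors: exact results}\label{sec:exact}
The theorems of this section hold both for minimum aberration among all admissible designs and for minimum aberration among the regular ones.
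We use two published results.
\begin{enumerate}
\item[(i)] In an abelian group of order $q$, any $q$ elements with sum zero, repetitions allowed, can be written as $y_i-x_i$, where $(x_i)$ and $(y_i)$ are orderings of the group \citep{Hall}.
\item[(ii)] A two-level orthogonal array of strength three with $N$ runs and more than $N/3$ columns is a foldover, that is, its runs split into mirror-image pairs \citep{Butler}.
\end{enumerate}

\begin{thm}\label{thm:exact}
Let $N=2^r$, $n\leq N/2$ and $k<N/4$. Put $E=k\max(0,m-N/4)$ and $\sigma=\sum_j\binom{g_j}{2}$.
Every minimum aberration design satisfies the following.
\begin{enumerate}
\item[(a)] $K_{02}(0)=0$ and $K_{02}(1)=E$.
\item[(b)] If $m\geq N/4$, then $K_{12}(1)\geq k(k-1)$.
\item[(c)] If $m>N/3$, then $K_2=\big(0,\ E,\ 2E+\sigma,\ 2k(k-1),\ k(k-1)-2\sigma,\ 0\big)$.
\end{enumerate}
\end{thm}
\begin{proof}
We first construct a regular design.
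Choose distinct $z_1,\dots,z_h\in\mathbb F_2^{r-2}$.
Since $k<N/4$, the list $z_{\pi(1)},\dots,z_{\pi(k)}$ extends to a list of length $N/4$ with sum zero.
By (i), there are distinct $x_1,\dots,x_k$ for which the $x_i+z_{\pi(i)}$ are distinct.
Assign $(1,0,x_i)$ to conditional factor $i$ and $(1,1,z_j)$ to conditioning factor $j$.
Give the traditional factors unused vectors $(1,1,*)$ and, when those run out, unused vectors $(1,0,*)$.

This design is admissible, and $K_{02}(0)=0$ by the first coordinate.
No vector $(1,0,*)$ is a sum of two vectors of unconditional factors.
Each vector $(0,1,*)$ is such a sum in exactly $\max(0,m-N/4)$ ways.
Hence $K_{02}(1)=E$.
No three vectors of the forms $(1,0,*)$ and $(0,1,*)$ sum to zero, so $J=K_{22}(1)=0$.

For (a), take any admissible design with $K_{02}(0)=0$. Then $\mathcal V\perp b_i\mathcal V$ for every $i$.
Let $\mathbf Q_i$ and $\mathbf Q_i'$ be the projections onto $\mathcal V+b_i\mathcal V$ and $a_i(\mathcal V+b_i\mathcal V)$, both of rank $2m$.
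Computing in the bases obtained from $\mathcal U$ gives
\[
4\sum_{c\in\mathcal C_i}\sum_{\{u,u'\}\subseteq\mathcal U}\langle c,uu'\rangle^2
=\tr[\mathbf Q_i\mathbf Q_i']
=4m-N+\tr[(\mathbf I-\mathbf Q_i)(\mathbf I-\mathbf Q_i')].
\]
The last trace is nonnegative. Summing over $i$ yields $K_{02}(1)\geq E$, which proves (a).
If $m\geq N/4$, equality forces
\begin{align}\label{eq:tight}
(\mathbf I-\mathbf Q_i)(\mathbf I-\mathbf Q_i')=\mathbf 0\qquad\text{for every }i .
\end{align}

For (b), equation (\ref{eq:tight}) implies that $\mathbf Q_i+\mathbf Q_i'-\mathbf I$ is nonnegative definite.
Apply this to the two columns of $\mathcal C_j$, $j\neq i$, which are orthogonal to $\mathcal V$. We get
\[
2\leq M_{ij}+\|\mathbf P(b_ia_j)\|^2+\|\mathbf P(b_ia_jb_j)\|^2\leq M_{ij}+1,
\]
where the second inequality uses $\mathcal V\perp b_j\mathcal V$. Lemma \ref{lem:K} now gives (b).

For (c), the columns in $\mathcal U$ form a foldover by (ii).
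Call a vector odd or even according as it changes or keeps its sign on exchanging the runs within every mirror pair.
Write $c=c^{\rm o}+c^{\rm e}$ for the resulting decomposition, and let $\mathcal S$ be the space of odd vectors orthogonal to $\mathcal V$.
The range of $\mathbf I-\mathbf Q_i$ is $\mathcal S+b_i\mathcal S$.
So (\ref{eq:tight}) gives $\langle cs,s'\rangle=0$ for $c\in\mathcal C$ and $s,s'\in\mathcal S$.
As $c^{\rm o}ss'$ is odd and has mean zero, it follows that
\begin{align}\label{eq:maps}
c^{\rm e}\mathcal S\subseteq\mathcal V\qquad\text{for every }c\in\mathcal C .
\end{align}
Admissibility gives $c^{\rm o}\in\mathcal S$.
Hence $(cc')^{\rm o}=c^{\rm e}c'^{\rm o}+c'^{\rm e}c^{\rm o}$ lies in $\mathcal V$ and equals $\mathbf P(cc')$.
On each mirror pair, exactly one of $ca_j$ and $ca_jb_j$ changes sign.
Therefore $M_{ij}=2$ for all $i\neq j$.
By Lemma \ref{lem:K}, only $J\geq0$ and $K_{22}(1)\geq0$ remain free, and the design constructed above makes both zero.
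\end{proof}

Under the traditional model, minimum aberration means sequentially minimizing the generalized word counts $A_3,A_4,\dots$ of \citet{TD} over orthogonal arrays, or over the regular ones.
Condition (\ref{eq:maps}) can be incompatible with this.

\begin{thm}\label{thm:differ}
Let $N=2^r$, $m>N/3$ and $f=N/2-n\geq2$. If $(k-2)f(f-1)\geq N^2/2$, then no design has minimum aberration under both the conditional and the traditional model.
\end{thm}
\begin{proof}
Suppose that some design does, and put $\mu=N/2$.
Since $n\leq N/2$, it has $A_3=0$, so by (ii) it is the foldover of a $\mu\times n$ matrix $\mathbf G$ with orthogonal columns.
The matrix $\mathbf T=\mu\mathbf I-\mathbf G\mathbf G^T$ is $\mu$ times a projection and has diagonal entries $f$.
Let $\mathbf W$ have entries $T_{uv}^2/\mu$.
It is nonnegative definite, with trace $f^2$ and row sums $f$.
The sum of the fourth powers of the entries of $\mathbf G\mathbf G^T$ is $\mu^2(3n^2-2n+24A_4)$.
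Thus $\tr[\mathbf W^2]-24A_4$ depends only on $N$ and $n$.

The $k$ columns $a_ib_i$ are even.
Their restrictions $e_i$ to the runs of $\mathbf G$ are orthogonal to each other and to the constant column.
The odd extension of any vector in the range of $\mathbf T$ lies in $\mathcal S$.
So (\ref{eq:maps}) gives $\mathbf T\,{\rm diag}(e_i)\mathbf T=\mathbf 0$, whence $e_i^T\mathbf We_i=0$ and $\mathbf We_i=0$.
The Cauchy--Schwarz inequality, applied to the remaining eigenvalues, gives
\begin{align}\label{eq:W1}
\tr[\mathbf W^2]\geq f^2+\frac{f^2(f-1)^2}{\mu-1-k}.
\end{align}

For comparison, form a regular design by deleting $f$ of the $\mu$ vectors $(1,*)$ at random. It has $A_3=0$.
Its value of $\tr[\mathbf W^2]$ is the number of ordered quadruples of deleted vectors with sum zero, which has mean
\begin{align}\label{eq:W2}
f^2+f(f-1)\Big\{2+\frac{(f-2)(f-3)}{\mu-3}\Big\}.
\end{align}
Since $1/(\mu-1-k)>1/(\mu-3)+(k-2)/\mu^2$, the hypothesis makes the bound (\ref{eq:W1}) larger than (\ref{eq:W2}).
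Some regular design therefore has $A_3=0$ and a smaller $A_4$, a contradiction.
\end{proof}

For example, the hypotheses hold for $k=35$, $n=3N/8$ and every $N=2^r\geq1024$.

\section{Regular designs: the minimum run size}\label{sec:size}
\subsection{Linking designs and systems of triples}
A \emph{system} in $\mathbb F_2^\nu$ is a list of triples $(x_i,y_i,z_{\pi(i)})$, $1\leq i\leq k$, with $x_i+y_i=z_{\pi(i)}$.
We require the $x_i$ to be distinct, the $y_i$ to be distinct and the $z_j$ to be distinct.
Triples with the same $z_j$ form a group.
A \emph{triangle} is any solution of $x_i+y_{i'}=z_j$.
The number $T$ of triangles is at least $k$.
The system is \emph{clean} if $T=k$, and \emph{separated} if no triangle has $i\neq i'$ and $\pi(i)=\pi(i')$.
Both properties persist when triples are deleted.

\begin{lem}\label{lem:link}
Consider systems whose group sizes are $g_1,\dots,g_h$.
\begin{enumerate}
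\item[(a)] An admissible regular design in $2^r$ runs gives a system in $\mathbb F_2^r$ with $T\leq k+K_{12}(1)/2$.
\item[(b)] If $2^{r-2}\geq2^\nu+t$, a separated system in $\mathbb F_2^\nu$ gives an admissible regular design in $2^r$ runs with $K_2=(0,0,0,2(T-k),T-k,0)$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), take the vectors of $a_i$, $a_ib_i$ and $b_i$.
Each triangle with $i\neq i'$ contributes one to $M_{ii'}$, and Lemma \ref{lem:K} applies.

For (b), regard $\mathbb F_2^\nu$ as a subspace of $\mathbb F_2^{r-2}$.
Assign $(1,0,x_i)$ to conditional factor $i$ and $(1,1,z_j)$ to conditioning factor $j$.
Give the traditional factors distinct vectors $(1,1,v)$ with $v\notin\mathbb F_2^\nu$.
Three main-effect vectors can sum to zero only if they begin with $10$, $01$ and $11$, and then none of them belongs to a traditional factor.
Such zero sums are exactly the triangles. The value of $K_2$ follows from Lemma \ref{lem:K}.
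\end{proof}

Any $q$ systems in $\mathbb F_2^\nu$ can be \emph{merged} into one system in dimension $\nu+2\lceil\log q\rceil$ without creating new triangles.
Give each system its own label $c\in\mathbb F_2^{\lceil\log q\rceil}$, and append $(c,0)$, $(0,c)$ and $(c,c)$ to its $x$, $y$ and $z$ vectors, respectively.

\subsection{Bounds for clean systems}
For $\xi,\zeta\geq0$, define
\[
\Phi(\xi,\zeta)=\min\big\{\nu\geq0:\ \nu H(\alpha)\geq\xi\text{ and }\nu H(1-2\alpha)\geq\zeta\text{ for some }\alpha\in[\tfrac13,\tfrac12]\big\}.
\]
On this interval $H(\alpha)$ increases and $H(1-2\alpha)$ decreases. So for $0\leq\zeta\leq\xi$ with $\xi>0$,
\begin{align}\label{eq:Phi}
\Phi(\xi,\zeta)=\xi/H(\alpha),\qquad\text{where }H(1-2\alpha)/H(\alpha)=\zeta/\xi .
\end{align}
The function $\Phi$ is homogeneous of degree one and nondecreasing in each argument. It is subadditive because $H$ is concave.
Since $\Phi(u,u)=u/H(1/3)\leq2u$, we obtain
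\begin{align}\label{eq:lip}
\Phi(\xi+u,\zeta+u)\leq\Phi(\xi,\zeta)+2u\qquad(u\geq0).
\end{align}
In particular, $\Phi$ is continuous.

The next lemma uses the rank argument of \citet{CLP} and \citet{EG}, with unequal degrees.

\begin{lem}\label{lem:rank}
Suppose that a clean system in $\mathbb F_2^\nu$ has $k\geq1$ triples and groups of size at most $g$. Then
\[
\Phi\big(\log k,\max\{0,\log(k/g)\}\big)\leq\nu+2\log(4\nu+4).
\]
\end{lem}
\begin{proof}
By (\ref{eq:lip}), it suffices to find $\alpha\in[1/3,1/2]$ with
\begin{align}\label{eq:goal}
k\leq4\cdot2^{\nu H(\alpha)},\qquad k/g\leq(4\nu+4)\,2^{\nu H(1-2\alpha)}.
\end{align}
If $k<2g$, take $\alpha=1/2$.
Otherwise write $B(d)=\sum_{i\leq d}\binom\nu i$, and let $d$ be the largest integer with $gB(d)\leq k/2$.
Then $0\leq d<\nu$ and $k/g<2B(d+1)\leq2(\nu+1)B(d)$.

Consider the functions $w:\mathbb F_2^\nu\to\mathbb F_2$ that are supported on the $z_j$ and orthogonal to all polynomials of degree at most $d$.
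They form a subspace of codimension at most $B(d)$ among the functions supported on the $z_j$.
Summing the rows of its reduced echelon basis gives a member $w$ that vanishes at no more than $B(d)$ of the $z_j$.
By the duality of Reed--Muller codes, $w$ is a polynomial of degree less than $\nu-d$.

The system is clean, so the matrix $(w(x_i+y_{i'}))$ is diagonal. Its rank is at least $k-gB(d)\geq k/2$.
On the other hand, every monomial of $w(x+y)$ has degree at most $(\nu-d)/2$ in $x$ or in $y$.
Collecting terms by that factor shows that the rank is at most $2B((\nu-d)/2)$.
Thus $k\leq4B((\nu-d)/2)$.

Recall that $B(\gamma\nu)\leq2^{\nu H(\gamma)}$ for $\gamma\leq1/2$.
If $d\leq\nu/3$, then (\ref{eq:goal}) holds with $\alpha=(\nu-d)/(2\nu)$.
If $d>\nu/3$, then $k/g\leq k\leq4B(\nu/3)$, and it holds with $\alpha=1/3$.
\end{proof}

The converse uses the hashing of \citet{CW}, in the form given by \citet{KSS}.
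We remove collisions in only two of the three positions, as in the asymmetric hashing of \citet{DWZ}.
We also use the theorem of \citet{Behrend}: for every odd prime $p$, there is a set $S\subseteq\mathbb F_p$ of size at least $p\,2^{-O(\sqrt{\log p})}$ in which $s+s'=2s''$ implies $s=s'=s''$.

\begin{lem}\label{lem:hash}
For all positive integers $g$ and $h$, there is a clean system with $h$ groups of size $g$ in dimension at most
\[
\Phi(\xi,\zeta)+O\big(\sqrt\zeta+\log(\xi+2)\big),\qquad\text{where }\xi=\log(gh),\ \zeta=\log h .
\]
\end{lem}
\begin{proof}
Let $0\leq d\leq w$ be integers, to be chosen later, and let $\nu=2w+d$.
Consider the partitions $(x,y,z)$ of $\{1,\dots,\nu\}$ into parts of sizes $w,w,d$, written as indicator vectors. Put
\[
X=\binom\nu w,\qquad Z=\binom\nu d,\qquad D=\binom{\nu-w}{d}\leq Z,\qquad G=X/Z\geq1 .
\]
There are $XD$ partitions. Each $x$ or $y$ belongs to $D$ of them, and each $z$ belongs to $GD$.

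Take a prime $p$ with $8D\leq p\leq16D$ and a Behrend set $S\subseteq\mathbb F_p$.
Choose a linear map $\lambda:\mathbb F_p^\nu\to\mathbb F_p$ and elements $s_1,s_2\in\mathbb F_p$ independently and uniformly. Set
\[
f_1(x)=\lambda(x)+s_1,\qquad f_2(y)=\lambda(y)+s_2,\qquad f_3(z)=\tfrac12\{\lambda(\mathbf1-z)+s_1+s_2\}.
\]
A partition \emph{survives} if all three values lie in $S$.
As $f_1(x)+f_2(y)=2f_3(z)$, this happens exactly when $f_1(x)=f_2(y)\in S$.
The probability is $|S|/p^2$ for every fixed $\lambda$, so $\lambda$ is still uniform given survival.

Given that one partition survives, another sharing a part with it survives only if $\lambda$ vanishes on a fixed nonzero vector, which has probability $1/p$.
Call a survivor \emph{good} if no other survivor shares its $x$ or its $y$, and fewer than $G$ others share its $z$.
By Markov's inequality, each of these three conditions fails with conditional probability at most $1/8$.
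Some choice therefore gives at least $XD|S|/(2p^2)\geq\eta X$ good partitions, where $\eta=|S|/(32p)$.

The triples $(x,y,\mathbf1+z)$ from good partitions form a clean system over $\mathbb F_2$.
Indeed, suppose that $x+y+z=\mathbf1$ over $\mathbb F_2$, with each term taken from a good partition.
The three weights sum to $\nu$, so $(x,y,z)$ is a partition.
It survives, and so it must be the good partition containing $x$.

This system has at most $Z$ groups, each of size at most $G+1\leq2G$.
Groups smaller than $\eta G/2$ contain at most $\eta X/2$ triples in all.
Hence at least $\eta Z/4$ groups have size at least $\eta G/2$.

It remains to choose $w$ and $d$.
Let $u=C\{\sqrt\zeta+\log(\xi+2)\}$ and $\nu_0=\Phi(\xi+2u,\zeta+u)$, with $\alpha$ given by (\ref{eq:Phi}).
Take $w=\lfloor\alpha\nu_0\rfloor$ and $d=\lfloor(1-2\alpha)\nu_0\rfloor$.
Stirling's formula gives
\[
\log Z=\log h+u+O(\log\nu_0),\qquad \log G=\log g+u+O(\log\nu_0).
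\]
Also $\nu_0\leq2\xi+4u$ and $\log(1/\eta)=O(1+\sqrt{\log Z})$.
For a sufficiently large absolute constant $C$, we get $\eta Z/4\geq h$ and $\eta G/2\geq g$.
Delete the surplus triples.
Finally, $\nu\leq\nu_0\leq\Phi(\xi,\zeta)+4u$ by (\ref{eq:lip}).
\end{proof}

\subsection{The run size}
\begin{thm}\label{thm:size}
Let $k\geq4$, and let $N_0$ be the smallest run size of an admissible regular design with $K_2=0$. Then, with an absolute implied constant,
\[
\log N_0=\max\Big\{\log n,\ \max_{1\leq j\leq h}\Phi\big(\log(jg_j),\log j\big)\Big\}+O\big(\sqrt{\log h}+\log\log k\big).
\]
\end{thm}
\begin{proof}
Write $R$ for the inner maximum. Since $jg_j\leq k$, we have $R\leq2\log k$.

Suppose that a design in $2^r$ runs has $K_2=0$. Admissibility gives $r\geq\log n$.
Lemma \ref{lem:link}(a) gives a clean system, from which we keep $g_j$ triples in each of the first $j$ groups.
Applying Lemma \ref{lem:rank} for every $j$ yields $R\leq r+2\log(4r+4)$.
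Hence $r\geq R-O(\log\log k)$.

For the construction, divide the groups into $q\leq1+\log k$ \emph{classes} according to the value of $\lfloor\log g_j\rfloor$.
A class whose last index is $j$ has at most $j$ groups, each of size less than $2g_j$.
By Lemma \ref{lem:hash} and (\ref{eq:lip}), it is realized by a clean system in dimension at most $R+O(\sqrt{\log h}+\log\log k)$.
Merging the classes gives a clean system whose dimension $\nu$ obeys the same estimate.
Lemma \ref{lem:link}(b) then gives $N_0\leq8(2^\nu+t)$.
\end{proof}

With equal groups, the inner maximum is attained at $j=h$, which proves (\ref{eq:intro}).
Table \ref{tab} lists some values.

\begin{table}[h]
\centering
\caption{Run size $N_0=k^{\vartheta+o(1)}$ for $h=k^{\gamma}$ equal groups and $t=0$}\label{tab}
\begin{tabular}{|c|ccccc|}
\hline
$\gamma$ & 0 & 0.5 & 0.75 & 0.9 & 1\\ \hline
$\vartheta$ & 1 & 1.009 & 1.031 & 1.059 & 1.089\\ \hline
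\end{tabular}
\end{table}

\section{Regular designs: the minimum aberration}\label{sec:aberration}
We now measure the bias that remains with fewer than $N_0$ runs.
For $0\leq\zeta\leq\xi\leq r$, define
\[
\Delta(\xi,\zeta,r)=\min\{e\in[0,\zeta]:\ e+\Phi(\xi-e,\zeta-e)\leq r\}.
\]
By (\ref{eq:Phi}), for $e<\xi$ we can write
\[
e+\Phi(\xi-e,\zeta-e)=\xi+(\xi-e)\,\psi\Big(\frac{\zeta-e}{\xi-e}\Big),
\]
where $\psi$ is strictly increasing and $\psi(0)=0$.
The left side is jointly continuous, and it decreases strictly to $\xi$ as $e$ increases to $\zeta$.
Thus $\Delta$ is well defined and continuous, and $\Delta(\xi,\zeta,\xi)=\zeta$.
It is homogeneous of degree one and vanishes for $r\geq2\xi$.
Uniform continuity on the set $\xi\leq1$ therefore gives, uniformly for $\xi\leq\log k$,
\begin{align}\label{eq:cont}
\Delta(\xi,\zeta,r')=\Delta(\xi,\zeta,r)+o(\log k)\qquad\text{if }r,r'\geq\xi\text{ and }r'-r=o(\log k).
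\end{align}

The following lemma adapts the pruning and random subspace argument of \citet{FL}, with a separate degree threshold for the vectors $z_j$.

\begin{lem}\label{lem:count}
A system in $\mathbb F_2^r$, $r\geq2$, with $h$ groups of size $g$ satisfies
\[
T\geq\frac{gh}{16L}\,2^{\Delta(\log(gh),\,\log h,\,r+C\log r)},
\]
where $L=4\ln(2h)$ and $C$ is an absolute constant.
\end{lem}
\begin{proof}
As $2^\Delta\leq h$ and $T\geq gh$, we may assume that $h\geq4$.
Write $T'$ for the number of triangles currently present.
Repeatedly delete any $x$ or $y$ lying in more than $LT'/(gh)$ triangles, at cost $1/(gh)$, or any $z$ lying in more than $LT'/h$ triangles, at cost $1/h$.
A deletion of cost $c$ destroys at most a fraction $c$ of the $gh$ original triples. It multiplies $T'$ by less than $\exp(-Lc)$.

Suppose that the total cost exceeds $1/4$ at some step.
At the first such step it is at most $1/2$, so $T'\geq gh/2$.
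But $T\leq gh^2$ gives $T'<gh^2\exp(-L/4)=gh/2$, a contradiction.
The process therefore stops with $T'=Dgh$ for some $D\geq3/4$.
Each remaining $x$ or $y$ lies in at most $LD$ triangles, and each remaining $z$ in at most $LDg$.

Choose an integer $e$ with $8LD\leq2^e<16LD$, so that $T\geq gh\,2^e/(16L)$.
If $2^e>h$, we are done.
Otherwise choose a surjective linear map $\varphi:\mathbb F_2^r\to\mathbb F_2^e$ and vectors $s_1,s_2\in\mathbb F_2^e$ independently and uniformly.
Keep the $x$, $y$ and $z$ whose images are $s_1$, $s_2$ and $s_1+s_2$, respectively.
A triangle survives with probability $4^{-e}$ for every fixed $\varphi$.
Given its survival, another triangle sharing a vector with it survives with probability at most $2^{-e}$.

Call a survivor good if no other survivor shares its $x$ or its $y$, and fewer than $g$ others share its $z$.
Each condition fails with conditional probability at most $1/8$.
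For some choice, the number of good triangles is
\[
k'\geq\frac{Dgh}{2\cdot4^e}\geq\frac{gh}{32L\,2^e}.
\]
They form a clean system with groups of size at most $g$.
Translating its three sets by the vectors of one good triangle places it in $\ker\varphi$, which has dimension $r-e$.
Since $L=O(r)$, Lemma \ref{lem:rank} and (\ref{eq:lip}) give
\[
\Phi(\log(gh)-e,\log h-e)\leq r-e+C\log r .
\]
Hence $e\geq\Delta(\log(gh),\log h,r+C\log r)$, as required.
\end{proof}

\begin{thm}\label{thm:aberration}
Fix $0<\varepsilon<1$. Let $N=2^r\geq k(\log k)^3$ and $m\leq(1-\varepsilon)N/4$.
For sufficiently large $k$, every design with minimum aberration among regular designs has $K_{02}(0)=K_{02}(1)=K_{12}(0)=0$ and
\[
K_{12}(1)+k=k^{o(1)}\max_{1\leq j\leq h}\ jg_j\,2^{\Delta(\log(jg_j),\,\log j,\,r)} .
\]
The $o(1)$ tends to zero as $k\to\infty$, uniformly in $N$, $t$ and the group sizes.
\end{thm}
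\begin{proof}
The lower bound holds for every admissible regular design.
If $r\geq2\log k$, then $\Delta=0$ and it follows from $jg_j\leq k$.
Otherwise take the system of Lemma \ref{lem:link}(a) and keep $g_j$ triples in each of its first $j$ groups.
Lemma \ref{lem:count} and (\ref{eq:cont}) give the bound.

For the upper bound, we use a blow-up as in Section 3 of \citet{FL}.
Given a clean system in dimension $\nu$ and an integer $e\geq2$, fix $\omega\in\mathbb F_{2^e}\setminus\{0,1\}$.
Replace each triple $(x,y,z)$ by the triples
\[
\big((x,\omega\tau),\ (y,(1+\omega)\tau),\ (z,\tau)\big),\qquad\tau\in\mathbb F_{2^e}.
\]
This is a system in dimension $\nu+e$ with $2^e$ copies of each group.
Every triangle projects to an original triple, so each vector in the first position lies in at most $2^e$ triangles.
Members of one group have the same $\tau$, so the new system is separated.

Form the $q$ classes used in the proof of Theorem \ref{thm:size}, and put
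\[
r_1=r-2-\lceil\log(1/\varepsilon)\rceil-2\lceil\log q\rceil,\qquad r_0=r_1-C'\sqrt{\log k},
\]
where $C'$ is a large absolute constant. For large $k$ we have $r_1\geq\log k+4$.
For a class with last index $j$, let
\[
\xi=\log(jg_j),\quad\zeta=\log j,\quad\delta=\Delta(\xi,\zeta,\max\{r_0,\xi\}),\quad e=\max\{2,\lceil\delta\rceil\}.
\]
We blow up a clean system with $\lceil j/2^e\rceil$ groups of size $2g_j$, and check that the result fits in dimension $r_1$.

If $r_0\geq\xi$, then Lemma \ref{lem:hash} and (\ref{eq:lip}) bound the resulting dimension by
\[
\delta+\Phi(\xi-\delta,\zeta-\delta)+O(\sqrt{\log k})\leq r_0+O(\sqrt{\log k})\leq r_1 .
\]
If $r_0<\xi$, then $\delta=\zeta$ and only one group is needed.
Take $z=0$ and $x_i=y_i$ in dimension $\lceil\log(2g_j)\rceil$.
The resulting dimension is at most $\xi+4\leq r_1$.

After deleting surplus triples, the class is realized by a separated system with at most $8jg_j2^\delta$ triangles.
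By (\ref{eq:cont}), $\delta=\Delta(\xi,\zeta,r)+o(\log k)$.
Merging the classes gives a separated system in a dimension $\nu$ with $2^\nu\leq\varepsilon N/4$.
Its number of triangles is at most $k^{o(1)}$ times the stated maximum.
Since $t\leq(1-\varepsilon)N/4$, Lemma \ref{lem:link}(b) turns it into a design whose first three terms vanish and whose fourth term is $2(T-k)$.
A minimum aberration design must do at least as well.
\end{proof}

For disjoint pairs, the formula becomes
\[
K_{12}(1)+k=k^{o(1)}\max\{k,\ k^2(k/N)^\kappa\},\qquad\kappa=\frac{H(1/3)}{1-H(1/3)}=11.239\ldots,
\]
in agreement with the exponent $\kappa+2$ of \citet{FL}.
By contrast, Theorem \ref{thm:exact}(b) shows that the same term is at least $k(k-1)$ once $m\geq N/4$, provided that $n\leq N/2$ and $k<N/4$.

\section{Concluding remarks}\label{sec:end}
With many conditional factors, the cost of protecting main effects in a regular design is governed by the sizes of the groups that share a conditioning factor.
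Theorems \ref{thm:size} and \ref{thm:aberration} identify this dependence. They are asymptotic, and they do not replace catalogues for small run sizes.

Their lower bounds use regularity, and we make no such claim for nonregular designs.
In particular, we have not been able to decide whether nonregular designs can achieve $K_2=0$ for $k$ disjoint pairs with $O(k)$ runs.
We have also not determined the behavior of $K_{12}(1)$ as $m$ approaches $N/4$ from below, or the terms of the aberration beyond $K_2$.
Factors that are conditional on several others at once lie outside the present model.

\begin{thebibliography}{99}
\bibitem[Behrend(1946)]{Behrend} Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Nat. Acad. Sci.} 32, 331--332.
\bibitem[Blasiak et al.(2017)]{BCC} Blasiak, J., Church, T., Cohn, H., Grochow, J. A., Naslund, E., Sawin, W. F. and Umans, C. (2017). On cap sets and the group-theoretic approach to matrix multiplication. \emph{Discrete Analysis} 2017:3.
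\bibitem[Butler(2007)]{Butler} Butler, N. A. (2007). Results for two-level fractional factorial designs of resolution IV or more. \emph{J. Statist. Plann. Inference} 137, 317--323.
\bibitem[Chang(2019)]{Chang} Chang, M.-C. (2019). An aberration criterion for conditional models. arXiv preprint.
\bibitem[Coppersmith and Winograd(1990)]{CW} Coppersmith, D. and Winograd, S. (1990). Matrix multiplication via arithmetic progressions. \emph{J. Symbolic Comput.} 9, 251--280.
\bibitem[Croot et al.(2017)]{CLP} Croot, E., Lev, V. F. and Pach, P. P. (2017). Progression-free sets in $\mathbb Z_4^n$ are exponentially small. \emph{Ann. of Math.} 185, 331--337.
\bibitem[Duan et al.(2023)]{DWZ} Duan, R., Wu, H. and Zhou, R. (2023). Faster matrix multiplication via asymmetric hashing. \emph{Proc. FOCS 2023}.
\bibitem[Ellenberg and Gijswijt(2017)]{EG} Ellenberg, J. S. and Gijswijt, D. (2017). On large subsets of $\mathbb F_q^n$ with no three-term arithmetic progression. \emph{Ann. of Math.} 185, 339--343.
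\bibitem[Fox and Lov\'asz(2017)]{FL} Fox, J. and Lov\'asz, L. M. (2017). A tight bound for Green's arithmetic triangle removal lemma in vector spaces. \emph{Adv. Math.} 321, 287--297.
\bibitem[Fries and Hunter(1980)]{FH} Fries, A. and Hunter, W. G. (1980). Minimum aberration $2^{k-p}$ designs. \emph{Technometrics} 22, 601--608.
\bibitem[Fu and Kleinberg(2014)]{FK} Fu, H. and Kleinberg, R. (2014). Improved lower bounds for testing triangle-freeness in Boolean functions via fast matrix multiplication. \emph{Proc. APPROX/RANDOM 2014}.
\bibitem[Hall(1952)]{Hall} Hall, M. (1952). A combinatorial problem on abelian groups. \emph{Proc. Amer. Math. Soc.} 3, 584--587.
\bibitem[Kiefer(1975)]{Kiefer} Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In \emph{A Survey of Statistical Design and Linear Models}, 333--353. North-Holland.
\bibitem[Kleinberg et al.(2018)]{KSS} Kleinberg, R., Sawin, W. and Speyer, D. E. (2018). The growth rate of tri-colored sum-free sets. \emph{Discrete Analysis} 2018:12.
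\bibitem[Mukerjee et al.(2017)]{MWC} Mukerjee, R., Wu, C. F. J. and Chang, M.-C. (2017). Two-level minimum aberration designs under a conditional model with a pair of conditional and conditioning factors. \emph{Statist. Sinica} 27, 997--1016.
\bibitem[Tang and Deng(1999)]{TD} Tang, B. and Deng, L.-Y. (1999). Minimum $G_2$-aberration for nonregular fractional factorial designs. \emph{Ann. Statist.} 27, 1914--1926.
\bibitem[Yekhanin(2026)]{Yek} Yekhanin, S. (2026). Nonlinear fixed-distance codes via real lifts of moment configurations. arXiv:2610.19960.
\end{thebibliography}
\end{document}
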